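\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\DeclareMathOperator{\eco}{econv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RT}{\mathbb{R}^{(T)}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{When is one Lagrange multiplier enough in DC optimization?\\
Open polyhedra and the Schur property}
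\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Toland--Fenchel--Lagrange duality the multiplier depends on the dual variable. Fajardo and Vidal have proposed a dual problem in which it does not, together with a regularity condition, (ECCQII). We determine the feasible sets in a Banach space for which this condition guarantees strong duality, or zero duality gap, for all differences of Lipschitz convex functions. With finitely many constraints, every feasible set qualifies. With infinitely many, strong duality is guaranteed exactly for finite intersections of open half-spaces, so their strong duality theorem has to be restricted. Zero duality gap is guaranteed for arbitrary systems exactly when the set is approximatively polyhedral, and for countable systems exactly when it has a Schur-type property. We also compute the worst gap for bounded sets. For the unit ball it is the quantitative Schur constant of the space minus one. The same formula holds for the penalty dual of classical Farkas--Minkowski systems.
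\end{abstract}

\textbf{Keywords:} DC problem, Lagrange duality, evenly convex set, regularity condition, hidden set, Schur property\\

\textbf{MSC Subject Classification.} 49N15, 90C26, 90C34, 52A07, 46B20.

\section{Introduction}

Duality for the minimization of a difference $f-g$ of convex functions, subject to convex constraints $h_t(x)\le0$, $t\in T$, involves two dual variables. One of them, $w$, selects an affine minorant of $g$. The other, $\lambda$, is a Lagrange multiplier for the convex problem that results. Under a closedness condition, the optimal value then has the form $\inf_w\max_\lambda$. This is the Toland--Fenchel--Lagrange duality of Dinh, Nghia and Vallet \cite{DNV}; see also \cite{MLV}.

Fajardo and Vidal \cite{FV} study the problem within the $c$-conjugation scheme of \cite{MLVP}, which is designed for evenly convex sets, that is, intersections of open half-spaces. Their dual problem $(\widetilde D_L)$ has the form $\sup_\lambda\inf_w$, so one multiplier must serve for every $w$. Their regularity condition (ECCQII) extends one from \cite{FRV}, and is an evenly convex counterpart of the Farkas--Minkowski property \cite{DGLS}. Theorem 5.3 of \cite{FV} asserts strong duality for $(\widetilde D_L)$, but the substitution made in its proof gives $\inf_w\max_\lambda$. This raises the question that we answer here: \emph{for which feasible sets does \textup{(ECCQII)} allow the two operations to be exchanged?}

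The answer depends on the size of $T$. Each entry below lists exactly the feasible sets for which every system satisfying (ECCQII) has the stated property, for all Lipschitz convex $f$ and $g$.
\begin{center}
\begin{tabular}{l|l|l}
$T$ & strong duality & zero duality gap\\ \hline
finite & all sets & all sets\\
countable & open polyhedra & e-Schur sets (Definition \ref{def:schur})\\
arbitrary & open polyhedra & sets with approximatively polyhedral closure
\end{tabular}
\end{center}
The most delicate entry is zero duality gap for countable systems. The unit ball of $\ell_1$ is an e-Schur set, while that of $\ell_2$ is not. A weakly compact convex set containing the origin is e-Schur if and only if its closed linear hull is a Schur space. For bounded sets we find the exact value of the worst gap.

Earlier characterizations of zero duality gap and strong duality, in \cite{FV24} for DC problems and in \cite{DGLV} for convex infinite problems, concern a given objective and a given system, and are expressed through epigraphs of conjugates. We know of no classification in terms of the feasible set. Our necessity proofs use the theorems of Banakh and Hetman \cite{BH1,BH2} on hidden sets, along with their idea of enlarging a convex set by hidden points. Decreasing sequences of convex sets, which appear in our constructions, are studied for other purposes in \cite{BL,CGP}. The quantitative Schur property that we use is due to Kalenda and Spurn\'y \cite{KS}.

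Section \ref{sec:pre} collects the background. Section \ref{sec:dual} reduces the question to a single test objective. Section \ref{sec:strong} deals with strong duality and Section \ref{sec:zero} with zero duality gap. Section \ref{sec:con} contains closing comments.

\section{Preliminaries}\label{sec:pre}

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. For a nonempty set $C\subseteq X$, we write $\delta_C$, $d_C$ and $s_C$ for its indicator, distance and support functions, $\overline C$ for its closure and $Y_C$ for its closed affine hull. Affine functions are always continuous. The open half-spaces are the sets $H^-_{y^*,\alpha}=\{x:\ip{x}{y^*}<\alpha\}$, and the closed ones are defined with $\le$. We allow $y^*=0$, so $X$ is a half-space. A \emph{polyhedron} is a finite intersection of closed half-spaces, and an \emph{open polyhedron} is a finite intersection of open ones.

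A set is \emph{e-convex} if it is an intersection of open half-spaces, and a function is e-convex if its epigraph is. Convex sets that are open or closed are e-convex. The symbol $\eco$ denotes the smallest e-convex superset of a set, or the largest e-convex minorant of a function. The \emph{$c$-conjugate} of a proper function $k$ is defined on $X^*\times X^*\times\R$ as follows: $k^c(x^*,y^*,\alpha)$ equals the Fenchel conjugate $k^*(x^*)$ if $\dom k\subseteq H^-_{y^*,\alpha}$, and $+\infty$ otherwise. Thus
\begin{equation}\label{eq:epi}
(x^*,y^*,\alpha,\beta)\in\epi k^c\iff k\ge \ip{\cdot}{x^*}-\beta+\delta_{H^-_{y^*,\alpha}}.
\end{equation}
The minorants in \eqref{eq:epi} are called \emph{e-affine}, and they are e-convex. Epigraphs of $c$-conjugates are called \emph{e$'$-convex} sets. Infimal convolution is denoted by $\oplus$.

A closed convex set $D$ \emph{hides} a set $M\subseteq X\setminus D$ if every segment joining two distinct points of $M$ meets $D$. A closed half-space containing $D$ then misses at most one point of $M$. The set $D$ is \emph{approximatively polyhedral} if it is a limit of polyhedra in the Hausdorff distance.

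\begin{theorem}[Th.~1.1, \cite{BH1}; Th.~1.1, \cite{BH2}]\label{thm:BH}
Let $D\subseteq X$ be nonempty, closed and convex.
\begin{itemize}
\item[i)] If $D$ is not a polyhedron in $Y_D$, then it hides an infinite subset of $Y_D$.
\item[ii)] If $D$ is at finite Hausdorff distance from a polyhedron, then it is approximatively polyhedral.
\item[iii)] If $\dim X<\infty$ and $D$ is not approximatively polyhedral, then it hides a set on which $d_D$ is unbounded.
\end{itemize}
\end{theorem}

We shall need polyhedral approximations from outside.

\begin{lemma}\label{lem:outer}
If $D$ is approximatively polyhedral and $\varepsilon>0$, there are finitely many pairs $(y_i^*,\alpha_i)$ such that $s_D(y_i^*)<\alpha_i$ and $d_D\le\varepsilon$ on $\bigcap_iH^-_{y_i^*,\alpha_i}$.
\end{lemma}
\begin{proof}
Take a polyhedron $P$ at Hausdorff distance less than $\varepsilon/4$ from $D$. Let $q$ be the quotient map by the common kernel of the functionals defining $P$. In the finite-dimensional space $q(X)$, take a polytope $Q$ lying between the balls of radii $\varepsilon/2$ and $3\varepsilon/4$. The polyhedron $q^{-1}(q(P)+Q)$ contains $D+\frac\varepsilon4B_X$, and $d_D\le\varepsilon$ on it. Its nontrivial defining inequalities give the required pairs.
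\end{proof}

A convex set $C$ is \emph{hyperbolic} if $s_C$ is bounded above on $B_{X^*}\cap\dom s_C$, say by $R$. Bounded sets and cones are examples. If $C$ is hyperbolic and $V$ is the recession cone of $\overline C$, then
\begin{equation}\label{eq:hyp}
d_V\le d_C+R.
\end{equation}
Indeed, $B_{X^*}\cap\dom s_C=B_{X^*}\cap\{s_C\le R\}$ is weak$^*$ closed. By the Krein--\v Smulian theorem, the cone $\dom s_C$ equals its weak$^*$ closure, which is the polar cone $V^\circ$. Since $d_V(x)=\sup\{\ip{x}{x^*}:x^*\in B_{X^*}\cap V^\circ\}$, we get $d_V\le R$ on $C$.

A \emph{Schur space} is one in which weakly convergent sequences converge in norm. An infinite-dimensional Schur space contains a copy of $\ell_1$, by Rosenthal's theorem \cite{Di}. The \emph{Schur constant} of $X$ is
\[
\kappa(X):=\sup\Big\{\limsup_n\|x_n\|\ :\ \limsup_n\ip{x_n}{x^*}\le1\text{ for all }x^*\in B_{X^*}\Big\}\in[1,+\infty].
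\]
By \cite[Prop.~5.1]{Ka}, it is the least $\kappa$ for which $X$ has the $\kappa$-Schur property of \cite{KS}. One has $\kappa(\ell_1)=1$ \cite{KS}, and there is a space with $\kappa(X)=2$ \cite[Rem.~5.2]{Ka}.

\section{The dual problem and regular representations}\label{sec:dual}

Let $f$, $g$ and $h_t$, $t\in T$, be proper convex functions. Let $A$ be the feasible set of the system $\sigma=\{h_t(x)\le0,\ t\in T\}$, and let $(P)$ be the problem $\inf_A(f-g)$. For $\lambda$ in the cone $\RT$ of finitely supported nonnegative families, put $\lambda h:=\sum_{\lambda_t>0}\lambda_th_t$. Terms with $\lambda_t=0$ are omitted, as in \cite[Ex.~4.7]{FV} and \cite{DGLV}. The dual problem of \cite{FV} is
\begin{equation}\tag{$\widetilde D_L$}
\sup_{\lambda\in\RT}\ \inf_{w\in\dom g^c}\Phi(\lambda,w),\qquad
\Phi(\lambda,w):=g^c(w)-\big(f^c\oplus(\lambda h)^c\big)(w).
\end{equation}
Two sets are attached to $\sigma$ in that paper:
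\[
\B:=\bigcap_{\lambda\in\RT}\{x:(\eco\lambda h)(x)\le0\},\qquad K:=\bigcup_{\lambda\in\RT}\epi(\lambda h)^c.
\]
The set $\B$ is e-convex. It equals $A$ when all the $h_t$ are e-convex, which is the case in every system that we construct. Condition (ECCQII) asks that $K$ be e$'$-convex. By \cite[Prop.~4.2]{FV} this means $K=\epi\delta_\B^c$, and we use it in this form.

From now on, $C$ is a nonempty e-convex subset of $X$.

\begin{definition}
A system $\sigma$ is a \emph{regular representation} of $C$ if $\B=C$ and $K=\epi\delta_C^c$.
\end{definition}

Besides (ECCQII), Theorem 5.3 of \cite{FV} assumes that $g$ is e-convex and that $v(P)=\inf_\B(f-g)$. It also assumes condition (ECC), that $\epi f^c+K$ is e$'$-convex, and condition (AC), that $\eco(f+\delta_\B)$ is the supremum of the e-affine functions with parameters in $\epi f^c+\epi\delta_\B^c$. From these hypotheses, its proof yields
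\begin{equation}\label{eq:infmax}
v(P)=\inf_{w\in\dom g^c}\ \max_{\lambda\in\RT}\Phi(\lambda,w).
\end{equation}
As in that theorem, we take $\inf_\B(f-g)$ as the primal value.

We first separate (ECCQII) into two requirements. The first of them is the Farkas--Minkowski property.

\begin{lemma}\label{lem:R}
A system with $\B=C$ is a regular representation of $C$ if and only if both of the following hold:
\begin{itemize}
\item[\textup{(R1)}] for every affine function $a$ with $a\le0$ on $C$, there is $\lambda$ with $a\le\lambda h$;
\item[\textup{(R2)}] for every open half-space $H\supseteq C$, there is $\lambda$ with $\delta_H\le\lambda h$.
\end{itemize}
\end{lemma}
\begin{proof}
An e-affine minorant of $\lambda h$ also minorizes $\eco\lambda h\le\delta_C$. Hence $K\subseteq\epi\delta_C^c$, by \eqref{eq:epi}. The reverse inclusion says that each function $a+\delta_H$, with $a$ and $H$ as above, minorizes some $\lambda h$. The cases $H=X$ and $a=0$ are (R1) and (R2). The general case follows from them by adding the two multipliers.
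\end{proof}

The lower semicontinuous hull of $\lambda h$ is an e-convex minorant of it. Therefore
\begin{equation}\label{eq:near}
\text{for each $\lambda$, every point of $\B$ is a limit of points $c_j$ with }\limsup_j\lambda h(c_j)\le0.
\end{equation}
Item ii) of the next lemma is Clarke's exact penalization argument \cite[Prop.~2.4.3]{Cl}.

\begin{lemma}\label{lem:lip}
Let $\B=C$, let $f,g:X\to\R$ be convex and Lipschitz, and let $\ell>0$ be a Lipschitz constant of $f-g$.
\begin{itemize}
\item[i)] For all $\lambda$, $\ \inf_w\Phi(\lambda,w)=\inf_X(f-g+\lambda h)\le\inf_C(f-g)$.
\item[ii)] If $\lambda h\ge d_C-r$, then $\inf_X(f-g+\ell\lambda h)\ge\inf_C(f-g)-\ell r$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\dom g^c=\dom g^*\times\{0\}\times\,]0,+\infty[$, and likewise for $f$. Since $f$ is continuous, the Moreau--Rockafellar formula gives, for $\alpha>0$,
\[
(f^c\oplus(\lambda h)^c)(x^*,0,\alpha)=(f^*\oplus(\lambda h)^*)(x^*)=(f+\lambda h)^*(x^*).
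\]
The equality in i) follows by exchanging two infima and using $g^{**}=g$. The inequality follows from \eqref{eq:near}. For ii), use $f-g\ge\inf_C(f-g)-\ell d_C$.
\end{proof}

\begin{definition}
A system $\sigma$ with $\B=C$ is \emph{exact} if $\lambda h\ge d_C$ for some $\lambda$. Its \emph{gap} is
\[
\gap(\sigma):=\inf_{\lambda\in\RT}\ \sup_{x\in X}\{d_C(x)-\lambda h(x)\}\in[0,+\infty].
\]
\end{definition}

By Lemma \ref{lem:lip}, $\gap(\sigma)$ is the largest duality gap over all Lipschitz convex $f$ and $g$ whose difference is $1$-Lipschitz, and it occurs for $f=0$, $g=d_C$. Likewise, strong duality holds for all Lipschitz convex $f$ and $g$ if and only if it holds for this pair, that is, if and only if $\sigma$ is exact.

\begin{remark}\label{rem:hyp}
Suppose that every functional bounded above on $C$ attains its supremum there, as happens for weakly compact sets and for polyhedra. Then $C\subseteq H^-_{y^*,\alpha}$ means $s_C(y^*)<\alpha$, so $\epi 0^c+\epi\delta_C^c=\epi\delta_C^c$. Hence, for a regular representation of $C$ by e-convex functions, the pair $f=0$, $g=d_C$ satisfies \emph{all} the hypotheses of \cite[Th.~5.3]{FV}.
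\end{remark}

The next example shows that both attainment and equality of the values can fail under those hypotheses.

\begin{example}
In $\R$, take $h_1(x)=x$, $h_2(x)=-x$ and $h_n=\delta_{[-1/n,1/n]}$ for $n\ge3$. By Lemma \ref{lem:R}, this is a regular representation of $\{0\}$. It is not exact, since every $\lambda h$ is linear near $0$.

In $\ell_2$, with unit vectors $e_k$, fix $m>1$. Let $h_n$ be the indicator function of the closed convex hull of $B_{\ell_2}\cup\{me_k:k\ge n\}$. For $x^*\ne0$ we have $\ip{me_k}{x^*}<\|x^*\|$ for large $k$, so this is a regular representation of $B_{\ell_2}$. Its gap is $m-1$.\qed
\end{example}

\section{Strong duality for $(P)-(\widetilde D_L)$}\label{sec:strong}

\subsection{Finite systems}

Condition (R2) supplies multipliers with $\lambda h\ge0$. Among those supported in a given finite set, one dominates all the others up to a factor.

\begin{lemma}\label{lem:dom}
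For every finite $F\subseteq T$ there is $\mu^F\in\RT$ with $\mu^Fh\ge0$ and the following property: if $\lambda$ is supported in $F$ and $\lambda h\ge0$, then $\lambda h\le m\,\mu^Fh$ for some $m>0$.
\end{lemma}
\begin{proof}
The set $N=\{\lambda\in\R_+^F:\lambda h\ge0\}$ is a convex cone containing $0$. Take $\mu^F$ in its relative interior. If $\lambda\in N$, then $\mu^F-\varepsilon\lambda\in N$ for some $\varepsilon>0$. Hence $\mu^Fh=\varepsilon\lambda h+(\mu^F-\varepsilon\lambda)h\ge\varepsilon\lambda h$.
\end{proof}

\begin{theorem}\label{thm:finite}
If $\sigma$ is a finite regular representation of $C$, there is $\mu\in\RT$ with $\mu h\ge\delta_C$. Consequently $\sigma$ is exact, and $\Phi(\mu,w)=\max_\lambda\Phi(\lambda,w)$ for all $f$, $g$ and $w\in\dom g^c$.
\end{theorem}
\begin{proof}
Let $\mu=\mu^T$. By (R2) and Lemma \ref{lem:dom}, $\mu h\ge\delta_H$ for every open half-space $H\supseteq C$. Since $C$ is e-convex, $\mu h\ge\delta_C$. Thus $(\mu h)^c\le\delta_C^c\le(\lambda h)^c$ for all $\lambda$, which gives the last assertion.
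\end{proof}

\begin{remark}
This proof does not use the norm. Together with \eqref{eq:infmax}, it shows that \cite[Th.~5.3]{FV} is correct for finite $T$ in any locally convex space. If one adopted the rule $0\cdot h_t=\delta_{\dom h_t}$ instead of ours, all the functions $\lambda h$ would have the same domain. Condition (R2) would then give $0h\ge\delta_C$ for any $T$, and the multipliers would play no role.
\end{remark}

\subsection{Infinite systems}

We build infinite systems from sequences. Call $(y_n)$ \emph{absorbed} by $C$ if every half-space containing $C$, open or closed, contains $y_n$ for all large $n$.

\begin{lemma}\label{lem:tail}
Suppose that every open half-space containing $C$ contains $y_n$ for large $n$, and put $C_n:=\eco(C\cup\{y_k:k\ge n\})$. The \emph{tail system} $\{\delta_{C_n}\le0,\ n\in\N\}$ has feasible set $C$ and satisfies \textup{(R2)}. Each of its functions $\lambda h$ vanishes on $C$, and at $y_k$ for large $k$. In particular, its gap is at least $\limsup_nd_C(y_n)$. If $(y_n)$ is absorbed, the tail system is a regular representation of $C$.
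\end{lemma}
\begin{proof}
Every open half-space containing $C$ contains some $C_n$. This gives (R2) and $\bigcap_nC_n=C$. If the same is true of closed half-spaces, we also get (R1). The remaining assertions hold because $\lambda$ has finite support.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $(x_n)$ be a sequence in $Y_C$. There is $b\in X$ such that the sequence $y_n:=(1-\tau_n)x_n+\tau_nb$ is absorbed by $C$ in each of the following cases:
\begin{itemize}
\item[i)] $\limsup_n\ip{x_n}{x^*}\le s_C(x^*)$ for all $x^*$, and $\tau_n=\tau\in\,]0,1[$ is constant;
\item[ii)] the $x_n$ are distinct, $\overline C$ hides them, and the $\tau_n\in\,]0,1[$ are arbitrary.
\end{itemize}
\end{lemma}
\begin{proof}
Choose points $c_j\in C$, $j\in\N$, whose closed affine hull contains every $x_n$. Put $b=\sum_jt_jc_j$, where $t_j>0$, $\sum_jt_j=1$ and $\sum_jt_j\|c_j\|<\infty$. Let $H\supseteq C$ be a half-space defined by a functional $y^*$.

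If $\ip{b}{y^*}<s_C(y^*)$, then in both cases $\ip{y_n}{y^*}<s_C(y^*)$ for large $n$, so $y_n\in H$. Otherwise $y^*$ takes the value $s_C(y^*)$ at every $c_j$, and hence at every $y_n$. Since $c_1\in H$, all the $y_n$ belong to $H$.
\end{proof}

\begin{theorem}\label{thm:strong}
The following statements are equivalent:
\begin{itemize}
\item[i)] $C$ is an open polyhedron;
\item[ii)] every regular representation of $C$ is exact;
\item[iii)] every countable regular representation of $C$ by e-convex functions is exact.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{i) $\Rightarrow$ ii)} Adding finitely many multipliers given by (R2), we get $\lambda h\ge\delta_C\ge d_C$.

\textit{ii) $\Rightarrow$ iii)} This is immediate.

\textit{iii) $\Rightarrow$ i)} We first show that $Y_C=X$. Otherwise, translate so that $0\in C$, and take $u\in X^*$ vanishing on $C$ and $z\in X$ with $\ip zu=1$. The sequence $y_n=(-1)^nz/n$ converges to a point of $C$, so it has a tail system. Add to this system the constraints $u\le0$ and $-u\le0$. If $a=\ip{\cdot}{x^*}-\beta$ is nonpositive on $C$, then $a-\ip{z}{x^*}u$ is nonpositive on $C$ and at every $y_n$. Thus $a\le\ip{z}{x^*}u+\delta_{C_1}$, and the enlarged system is a regular representation of $C$. For each $\lambda$ there is $t\in\R$ with $\lambda h(y_n)=(-1)^nt/n$ for large $n$. This is nonpositive infinitely often, while $d_C(y_n)>0$, contradicting iii).

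Next we show that no nonzero functional attains its supremum on $C$. Suppose that one does, at $c\in C$. It is not constant on $C$, because $Y_C=X$. After a translation we may therefore assume that $0\in C$ and that the supremum is positive. The points $y_n=(1+1/n)c$ lie outside $\overline C$ and converge to $c$. Add to their tail system the constraint given by
\[
h_0(x):=\sup\{\ip{x}{x^*}:s_C(x^*)\le1\}-1.
\]
This function is convex, lower semicontinuous and nonpositive on $C$. Let $a=\ip{\cdot}{x^*}-\beta$ be nonpositive on $C$, so that $\beta\ge0$. If $\beta>0$, then $a\le\beta h_0$. If $\beta=0$, then $a(y_n)\le0$ for all $n$, so $a\le\delta_{C_1}$. The system is therefore regular, and iii) gives $\lambda$ with $\lambda h\ge d_C$. Since $\lambda h(0)=-\lambda_0$, we have $\lambda_0=0$. But then $\lambda h(y_n)=0<d_C(y_n)$ for large $n$, a contradiction.

Now we show that $\overline C$ is a polyhedron. Otherwise, by Theorem \ref{thm:BH} i), it hides distinct points $x_n$, $n\in\N$. Lemma \ref{lem:shrink} ii), with small enough $\tau_n$, gives an absorbed sequence outside $\overline C$. Its tail system is regular and not exact.

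Finally, write $\overline C=\bigcap_{i=1}^m\{x:\ip{x}{y_i^*}\le\alpha_i\}$ with $m\ge0$ and $y_i^*\ne0$, and put $U=\bigcap_{i}H^-_{y_i^*,\alpha_i}$. By the second step, $C\subseteq U$. If $x\in U\setminus C$, even convexity gives a functional $x^*$ with $\ip{c-x}{x^*}<0$ for all $c\in C$. This nonzero functional attains its maximum over $\overline C$ at the interior point $x$, which is impossible. Hence $C=U$.
\end{proof}

By Remark \ref{rem:hyp}, every nonempty weakly compact convex set, and every nonempty polyhedron other than $X$, is thus the feasible set of a counterexample to \cite[Th.~5.3]{FV} with countably many constraints.

\section{Zero duality gap for $(P)-(\widetilde D_L)$}\label{sec:zero}

\subsection{Arbitrary systems}

When there is no restriction on $T$, the worst gap is either zero or infinite.

\begin{theorem}
If $\overline C$ is approximatively polyhedral in $X$, every regular representation of $C$ has gap zero. Otherwise some regular representation has infinite gap.
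\end{theorem}
\begin{proof}
In the first case, Lemma \ref{lem:outer} and (R2) give, for each $\varepsilon>0$, a multiplier with $\lambda h\ge d_C-\varepsilon$.

In the second case, take as constraints the indicator functions of all the open and closed half-spaces containing $C$. This system is regular. Each $\lambda h$ is the indicator function of a set $U\supseteq C$ whose closure is a polyhedron. By Theorem \ref{thm:BH} ii), $d_C$ is unbounded on $U$.
\end{proof}

\subsection{Countable systems}

Let $\Gamma(C)$ be the supremum of $\gap(\sigma)$ over the countable regular representations of $C$. We describe it through the sequences that linear functionals cannot keep away from $C$.

\begin{definition}\label{def:schur}
Let $(x_n)$ be a sequence with $d_{Y_C}(x_n)\to0$. It is \emph{attracted} by $C$ if $\limsup_n\ip{x_n}{x^*}\le s_C(x^*)$ for all $x^*\in X^*$. It is \emph{e-attracted} if every open half-space containing $C$ contains $x_n$ for large $n$. We put
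\[
\gamma(C):=\sup\Big\{\limsup_nd_C(x_n):(x_n)\text{ is attracted by }C\Big\},
\]
and we call $C$ an \emph{e-Schur set} if $d_C(x_n)\to0$ for every e-attracted sequence.
\end{definition}

Every e-attracted sequence is attracted, and $\gamma(C)=\gamma(\overline C)$. An attracted sequence remains so after adding a norm null sequence. In computing $\gamma(C)$ we may therefore assume that $x_n\in Y_C$.

The next proposition extracts such a sequence from a duality gap. The main difficulty is to bring it close to $Y_C$, because the combinations $\lambda h$ supplied by (R1) may change sign.

\begin{proposition}\label{prop:extract}
Let $\sigma$ be a countable system with $\B=C$ that satisfies \textup{(R1)}. Assume that \textup{(R2)} holds or that all the $h_t$ are nonnegative. If $0<r<\gap(\sigma)$, there is an attracted sequence with $\liminf_kd_C(x_k)\ge r$. Under \textup{(R2)}, this sequence is e-attracted.
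\end{proposition}
\begin{proof}
Let $F_1\subseteq F_2\subseteq\cdots$ be finite sets with union $T$, and put $p_k:=k\sum_{j\le k}\mu^{F_j}h\ge0$. By Lemma \ref{lem:dom}, if $\lambda h\ge0$, then $\lambda h\le p_k$ for large $k$.

Fix $k$. Since $\gap(\sigma)>r$, there is $z$ with $d:=d_C(z)>r+kp_k(z)$. By \eqref{eq:near}, there is $c\in X$ with $\|z-c\|<d+1/k$ and $p_k(c)<1/k$. Put $\theta=r/d\in\,]0,1[$ and $x_k=\theta z+(1-\theta)c$. Then
\[
d_C(x_k)\ge d-(1-\theta)\|z-c\|\ge r-\frac1k,\qquad
p_k(x_k)\le\frac{\theta d}{k}+\frac1k=\frac{r+1}{k}=:\varepsilon_k.
\]
Consequently,
\begin{equation}\label{eq:rate}
\lambda h\ge0\ \Longrightarrow\ \lambda h(x_k)\le\varepsilon_k\text{ for all large }k.
\end{equation}
Under (R2), it follows that every open half-space containing $C$ contains $x_k$ for large $k$. If all the $h_t$ are nonnegative, we combine \eqref{eq:rate} with (R1) instead. In both cases, $\limsup_k\ip{x_k}{x^*}\le s_C(x^*)$ for all $x^*$.

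It remains to prove that $d_{Y_C}(x_k)\to0$. Translate so that $0\in C$, and write $Y=Y_C$. If $u\in Y^\perp$, then $s_C(\pm u)=0$, so $\ip{x_k}{u}\to0$. By the uniform boundedness principle,
\[
S:Y^\perp\to c_0,\qquad Su:=(\ip{x_k}{u})_k,
\]
is a bounded operator. We claim that it is compact.

Given $u\in Y^\perp$, condition (R1) provides $\lambda^+$ and $\lambda^-$ with $u\le\lambda^+h$ and $-u\le\lambda^-h$. Then $(\lambda^++\lambda^-)h\ge0$, and \eqref{eq:rate} gives, for large $k$,
\begin{equation}\label{eq:sandwich}
0\le\lambda^+h(x_k)-\ip{x_k}{u}\le(\lambda^++\lambda^-)h(x_k)\le\varepsilon_k.
\end{equation}
Let $E\subseteq\R^\N$ be the linear span of the unit vectors and of the sequences $(h_t(x_k))_k$, $t\in T$, with infinite entries replaced by $0$. Let $Q=\{\xi:|\xi_k|\le\varepsilon_k\text{ for all }k\}$, which is a compact subset of $c_0$. By \eqref{eq:sandwich},
\[
S(Y^\perp)\subseteq(E\cap c_0)+Q.
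\]
The space $E\cap c_0$ has countable dimension, so the right-hand side is a countable union of compact sets. By Baire's theorem, the preimage of one of them contains a ball of $Y^\perp$. This proves the claim.

The elements of a compact subset of $c_0$ tend to zero uniformly. Therefore
\[
d_Y(x_k)=\sup\{|\ip{x_k}{u}|:u\in Y^\perp,\ \|u\|\le1\}\longrightarrow0.\qedhere
\]
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:main}
One always has $\Gamma(C)\le\gamma(C)$, and the following statements hold.
\begin{itemize}
\item[i)] $\Gamma(C)=0$ if and only if $C$ is an e-Schur set.
\item[ii)] If $C$ is hyperbolic, in particular if it is bounded, then $\Gamma(C)=\gamma(C)$.
\item[iii)] Let $C$ be closed. Consider the countable systems of nonnegative Lipschitz convex functions that have feasible set $C$ and satisfy \textup{(R1)}. The supremum of their gaps is $\gamma(C)$. It is infinite if $C$ is not hyperbolic.
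\end{itemize}
\end{theorem}
\begin{proof}
Proposition \ref{prop:extract} gives all the upper bounds and the ``if'' part of i). For the lower bounds, define for $R>0$
\[
\rho_R(x):=\sup\{\ip{x}{x^*}-s_C(x^*):\|x^*\|\le1,\ s_C(x^*)\le R\}.
\]
This function is convex and $1$-Lipschitz, and $0\le\rho_R\le d_C$. Every $x^*\in\dom s_C$ has a positive multiple that is admissible in this supremum. Hence every affine function that is nonpositive on $C$ lies below a multiple of $\rho_R$.

We use the following observation.
\begin{itemize}
\item[$(*)$] If $(x_n)$ is attracted and $r<\limsup_n\rho_R(x_n)$, there is an absorbed sequence $(y_n)$ with $\limsup_nd_C(y_n)>r$.
\end{itemize}
To see this, we may assume that $x_n\in Y_C$. Take $y_n=(1-\tau)x_n+\tau b$ from Lemma \ref{lem:shrink} i). Every admissible $x^*$ satisfies $\ip{b}{x^*}-s_C(x^*)\ge-\|b\|-R$. Thus
\[
d_C(y_n)\ge\rho_R(y_n)\ge(1-\tau)\rho_R(x_n)-\tau(\|b\|+R),
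\]
and it suffices to choose $\tau$ small.

\textit{i)} Let $(x_n)$ be e-attracted, with $\limsup_nd_C(x_n)>0$. If $\limsup_n\rho_1(x_n)>0$, then $(*)$ and Lemma \ref{lem:tail} give $\Gamma(C)>0$. Otherwise $\rho_1(x_n)\to0$. In that case, add the constraint $\rho_1\le0$ to the tail system of $(x_n)$. The result is a regular representation of $C$ in which $\lambda h(x_n)\to0$ for every $\lambda$, so its gap is positive.

\textit{ii)} If $C$ is hyperbolic, then $\rho_R=d_C$ for large $R$. Apply $(*)$ and Lemma \ref{lem:tail}.

\textit{iii)} Let $C$ be hyperbolic, and let $r<\gamma(C)$. Take $(y_n)$ from $(*)$, with $\rho_R=d_C$, and take the sets $C_n$ of Lemma \ref{lem:tail}. Consider the constraints $d_{C_n}\le0$. An affine function that is nonpositive on $C$ is nonpositive on some $C_n$, so it lies below a multiple of $d_{C_n}$. Hence (R1) holds and, as $C$ is closed, the feasible set is $C$. Every $\lambda h$ vanishes at $y_n$ for large $n$, so the gap exceeds $r$.

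If $C$ is not hyperbolic, take the single constraint $\rho_1\le0$, which satisfies (R1) and has feasible set $C$. For $c\in C$ we have $\rho_1(2c)\le1$. On the other hand, for each $x^*\in B_{X^*}\cap\dom s_C$,
\[
\sup_{c\in C}d_C(2c)\ge\sup_{c\in C}\ip{2c}{x^*}-s_C(x^*)=s_C(x^*).
\]
So $d_C$ is unbounded on $2C$, and the gap is infinite.
\end{proof}

\begin{remark}
If all the $h_t$ are real-valued, (R2) forces $C=X$. Item iii) shows that the invariant $\gamma$ is not tied to extended-valued constraints. Replacing $h_t$ by $h_t^+=\max\{h_t,0\}$ preserves (R1), and turns the Lagrange dual into the penalty dual
\[
\sup_{\lambda\in\RT}\ \inf_X\Big(f-g+\sum_t\lambda_th_t^+\Big).
\]
Thus $\gamma(C)$ is the worst gap of this dual, for $1$-Lipschitz objectives, over all countable Farkas--Minkowski systems of Lipschitz convex functions with feasible set $C$.
\end{remark}

\subsection{The geometry of the worst gap}

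Finiteness of $\gamma(C)$ places strong restrictions on both the set and the space.

\begin{theorem}\label{thm:geo}
Let $0\in C$ and $Y=Y_C$. Let $V$ be the recession cone of $\overline C$, and put $L=V\cap(-V)$.
\begin{itemize}
\item[i)] If $\overline C$ is approximatively polyhedral in $Y$, then $\gamma(C)=0$.
\item[ii)] If $\gamma(C)<\infty$, then $C$ is hyperbolic, $V$ is a polyhedron in $Y_V$, and $Y/L$ is a Schur space.
\item[iii)] If $\gamma(C)<\infty$ and $X$ contains no copy of $\ell_1$, then $\overline C$ is approximatively polyhedral in $Y$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{i)} Apply Lemma \ref{lem:outer} in $Y$, and extend the functionals $y_i^*$ to $X$. An attracted sequence in $Y$ eventually lies in $\bigcap_iH^-_{y_i^*,\alpha_i}$. Hence $\gamma(C)\le\varepsilon$ for every $\varepsilon>0$.

\textit{ii)} The set $C$ is hyperbolic, by Theorem \ref{thm:main} iii) applied to $\overline C$. We claim that, for sequences in $Y$,
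\begin{equation}\label{eq:cone}
\limsup_n\ip{x_n}{x^*}\le0\text{ for all }x^*\in V^\circ\quad\Longrightarrow\quad d_V(x_n)\to0.
\end{equation}
Indeed, $\dom s_C\subseteq V^\circ$ and $s_C\ge0$, so $(tx_n)$ is attracted by $C$ for every $t>0$. By \eqref{eq:hyp}, $t\limsup_nd_V(x_n)\le\gamma(C)+R$. Letting $t\to\infty$ proves the claim.

If $V$ were not a polyhedron in $Y_V\subseteq Y$, it would hide infinitely many distinct points $z_n\in Y_V$. Each $x^*\in V^\circ$ is positive at no more than one of them. Then $x_n=z_n/d_V(z_n)$ would contradict \eqref{eq:cone}. So $V$ is a polyhedron in $Y_V$, and therefore $Y_V/L$ is finite-dimensional.

Let $(x_n+L)$ be weakly null in $Y/L$. The elements of $V^\circ$ vanish on $L$, so \eqref{eq:cone} shows that the distance from $x_n+L$ to $Y_V/L$ tends to zero. A weakly null sequence whose distance to a finite-dimensional subspace tends to zero is norm null. Hence $Y/L$ is a Schur space.

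\textit{iii)} A copy of $\ell_1$ in $Y/L$ would lift to one in $Y$. The Schur space $Y/L$ is therefore finite-dimensional. Then $Y_V$ has finite codimension in $Y$, so $V$ is a polyhedron in $Y$. Since $V\subseteq\overline C$, inequality \eqref{eq:hyp} shows that $V$ is at finite Hausdorff distance from $\overline C$. Theorem \ref{thm:BH} ii) completes the proof.
\end{proof}

\begin{corollary}\label{cor:values}
The worst gap takes the following values.
\begin{itemize}
\item[i)] $\Gamma(B_X)=\kappa(X)-1$.
\item[ii)] Let $C$ be weakly compact, with $0\in C$. Then $\Gamma(C)=0$ if $Y_C$ is a Schur space, and $\Gamma(C)=+\infty$ otherwise.
\item[iii)] Suppose that $\dim X<\infty$, or that $C$ is hyperbolic and $X$ contains no copy of $\ell_1$. Then $\Gamma(C)=0$ if $\overline C$ is approximatively polyhedral in $Y_C$, and $\Gamma(C)=+\infty$ otherwise.
\end{itemize}
\end{corollary}
\begin{proof}
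\textit{i)} The definitions give $\gamma(B_X)=\kappa(X)-1$. Apply Theorem \ref{thm:main} ii).

\textit{ii)} Here $\Gamma(C)=\gamma(C)$ and $L=\{0\}$, so the second assertion follows from Theorem \ref{thm:geo} ii). Let $Y_C$ be a Schur space, and let $(x_n)\subseteq Y_C$ be attracted. The sequence is bounded, by the uniform boundedness principle. Its weak$^*$ cluster points in $X^{**}$ are majorized by $s_C$, so they belong to $C$, which is convex and weak$^*$ compact in $X^{**}$. By the Eberlein--\v Smulian theorem, every subsequence has a further subsequence converging weakly, and hence in norm, to a point of $C$. Thus $\gamma(C)=0$.

\textit{iii)} By Theorems \ref{thm:main} and \ref{thm:geo}, the only remaining case is that $\dim X<\infty$ and $\overline C$ is not approximatively polyhedral in $Y_C$. Theorem \ref{thm:BH} iii), applied in $Y_C$, gives distinct hidden points $x_n\in Y_C$ with $d_C(x_n)\to\infty$. Lemma \ref{lem:shrink} ii) gives an absorbed sequence with $\|y_n-x_n\|\le1$. Its tail system has infinite gap.
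\end{proof}

The hypothesis on $\ell_1$ in item iii) is sharp. Any copy of $\ell_1$ contains an infinite-dimensional compact convex set $C\ni0$, and $\Gamma(C)=0$ by item ii). Yet $C$ is not approximatively polyhedral in $Y_C$, because all nonempty polyhedra of $Y_C$ are unbounded.

Our last example shows that in no infinite-dimensional space can hyperbolicity be dropped from Theorem \ref{thm:main} ii) or from Corollary \ref{cor:values} iii). The strict inequalities in (R2) can close a gap that the Farkas--Minkowski property leaves infinite.

\begin{example}
Let $\dim X=\infty$, and take a biorthogonal system $(e_j,e_j^*)_{j\in\N}$, scaled so that $\sum_j\|e_j^*\|<\infty$. Define $J:X\to\ell_1$ by $Jx=(\ip{x}{e_j^*})_j$, and let $C=\{x:\|Jx\|_1<1\}$. This open convex set is not hyperbolic, since $s_C(e_j^*)=1$ and $\|e_j^*\|\to0$. Hence $\gamma(C)=+\infty$, and $\overline C$ is not approximatively polyhedral. We show that $C$ is nevertheless an e-Schur set, so that $\Gamma(C)=0$.

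Suppose that $(x_n)$ is e-attracted and $d_C(x_n)\ge r>0$. Write $\|Jx_n\|_1=1+\varepsilon_n$, with $\varepsilon_n>0$. Then
\begin{equation}\label{eq:strict}
\text{for every }v\in B_{\ell_\infty},\quad\ip{Jx_n}{v}<1\text{ for large }n.
\end{equation}
Since $\kappa(\ell_1)=1$, we have $\varepsilon_n\to0$. Put $\zeta_n=Jx_n/\varepsilon_n$, and fix $m$. If $\sum_{j\le m}|\zeta_n(j)|\ge1$, we can reduce the moduli of the first $m$ coordinates of $Jx_n$ by a total of $\varepsilon_n$. This gives a point of $\overline C$ within $\varepsilon_n\max_{j\le m}\|e_j\|$ of $x_n$, which is impossible for large $n$. Hence, after passing to a subsequence, $\zeta_n$ converges coordinatewise to some $\zeta\in\ell_1$.

Choose inductively $m_0<m_1<\cdots$ and $n_1<n_2<\cdots$ such that
\[
\sum_{j>m_0}|\zeta(j)|<\frac16,\qquad
\sum_{j\le m_{k-1}}|\zeta_{n_k}(j)-\zeta(j)|<\frac16,\qquad
\sum_{j>m_k}|\zeta_{n_k}(j)|<\frac16.
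\]
Let $v(j)=\sgn\zeta(j)$ for $j\le m_0$, and $v(j)=\sgn\zeta_{n_k}(j)$ for $m_{k-1}<j\le m_k$. The difference $\|\zeta_{n_k}\|_1-\ip{\zeta_{n_k}}{v}$ is at most twice the total of the three sums above, so it is less than $1$. Therefore $\ip{Jx_{n_k}}{v}>\|Jx_{n_k}\|_1-\varepsilon_{n_k}=1$ for all $k$, contradicting \eqref{eq:strict}.\qed
\end{example}

\section{Conclusions}\label{sec:con}

We have determined the feasible sets for which (ECCQII) lets a single multiplier do the work of the whole family in Toland--Fenchel--Lagrange duality. For finite systems it always does, because one combination of the constraints already dominates the indicator function of the feasible set. For infinite systems it does so only for open polyhedra. If dual attainment is not required, countable systems behave better than arbitrary ones, and their worst gap is governed by the Schur property and its quantitative form.

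Two questions remain. For sets that are not hyperbolic, in infinite dimension, Theorem \ref{thm:main} decides whether $\Gamma(C)$ vanishes but does not give its value when it is positive. We have also not classified the sets with zero duality gap for continuous objectives that are not Lipschitz, where the single test function $d_C$ is no longer sufficient.

\begin{thebibliography}{99}

\bibitem{BH1} T. Banakh and I. Hetman. A ``hidden'' characterization of polyhedral convex sets. \emph{Studia Math.} 206 (2011), 63--74. arXiv:1106.2227.

\bibitem{BH2} T. Banakh and I. Hetman. A ``hidden'' characterization of approximatively polyhedral convex sets in Banach spaces. \emph{Studia Math.} 210 (2012), 137--157. arXiv:1111.6708.

\bibitem{BL} J. M. Borwein and A. S. Lewis. Convergence of decreasing sequences of convex sets in nonreflexive Banach spaces. \emph{Set-Valued Anal.} 1 (1993), 355--363.

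\bibitem{CGP} J. M. F. Castillo, M. Gonz\'alez and P. L. Papini. On nested sequences of convex sets in a Banach space. arXiv:1406.6725.

\bibitem{Cl} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, New York, 1983.

\bibitem{Di} J. Diestel. \emph{Sequences and Series in Banach Spaces}. Springer, New York, 1984.

\bibitem{DGLS} N. Dinh, M. A. Goberna, M. A. L\'opez and T. Q. Son. New Farkas-type constraint qualifications in convex infinite programming. \emph{ESAIM Control Optim. Calc. Var.} 13 (2007), 580--597.

\bibitem{DGLV} N. Dinh, M. A. Goberna, M. A. L\'opez and M. Volle. Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality. arXiv:2106.01662.

\bibitem{DNV} N. Dinh, T. T. A. Nghia and G. Vallet. A closedness condition and its applications to DC programs with convex constraints. \emph{Optimization} 59 (2010), 541--560.

\bibitem{FRV} M. D. Fajardo, M. M. L. Rodr\'iguez and J. Vidal. Lagrange duality for evenly convex optimization problems. \emph{J. Optim. Theory Appl.} 168 (2016), 109--128.

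\bibitem{FV24} M. D. Fajardo and J. Vidal. Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme. arXiv:2403.11248.

\bibitem{FV} M. D. Fajardo and J. Vidal. A new insight into Lagrange duality on DC optimization. arXiv:2503.20931, March 2025.

\bibitem{Ka} O. F. K. Kalenda. Quantitative Schur property and measures of weak non-compactness. arXiv:2505.12893.

\bibitem{KS} O. F. K. Kalenda and J. Spurn\'y. On a difference between quantitative weak sequential completeness and the quantitative Schur property. \emph{Proc. Amer. Math. Soc.} 140 (2012), 3435--3444.

\bibitem{MLVP} J. E. Mart\'inez-Legaz and J. Vicente-P\'erez. The e-support function of an e-convex set and conjugacy for e-convex functions. \emph{J. Math. Anal. Appl.} 376 (2011), 602--612.

\bibitem{MLV} J. E. Mart\'inez-Legaz and M. Volle. Duality in D.C. programming: the case of several D.C. constraints. \emph{J. Math. Anal. Appl.} 237 (1999), 657--671.

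\end{thebibliography}

\end{document}
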